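\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Ot}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Track}{\mathrm{TRACK}_v}

\title{\LARGE \bf On the Complexity of Optimal Visibility-Based Target Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

We study the longest time for which one observer can guarantee a line of sight to one unpredictable target in a planar polygonal environment. Both agents are holonomic points with bounded speed, and the environment is written in binary. For every fixed rational speed ratio, we show that computing this time to within a constant additive error is PSPACE-hard, even in simple polygons. When the observer is slower than the target, the problem is EXPTIME-hard, so no polynomial-time algorithm exists. A decision version with a visibility margin can be solved in exponential time, and is therefore EXPTIME-complete for a slower observer. For such an observer we also show that sampled feedback controllers of polynomial size cannot always attain the optimal time, unless PSPACE equals EXPTIME. This applies in particular to pursuit fields implemented by such controllers.

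\end{abstract}

\section{Introduction}

A mobile camera that follows an intruder through a building has to move before it knows where the intruder will go. Each corner offers a chance to hide, and a motion that guards one corner may give up another. The same difficulty appears in aerial surveillance and in robots that escort people. In the worst case the target is an adversary, and the best that the observer can ask for is a policy that keeps it in view for the longest guaranteed time. This work asks whether such a policy can be computed.

Motion planning to maintain visibility was introduced in \cite{LaValle1997}. For the adversarial problem, \cite{Bhattacharya2010} describes equilibrium strategies near termination, and \cite{Bhattacharya2011} bounds the set of positions from which the observer can win. Zou, Emadi and Bhattacharya \cite{Zou2016} use optimal control to keep the target's reachable disc in view around a single corner; see also \cite{Zou2019}. They combine the corner solutions into a ``pursuit field'' for general polygons, and leave the optimal policy in such environments as an open problem. The associated Hamilton--Jacobi--Isaacs equation is studied in \cite{Ly2020,Esteve2023}. The closest complexity results are those of \cite{Murrieta2008,Becerra2016}. They establish NP-completeness for a combinatorial model in which visibility is a relation between the cells of a convex partition. To our knowledge, no hardness result has been published for the continuous game with ordinary line of sight.

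Stronger lower bounds are known for other problems. A polyhedral pursuit game in three dimensions is hard for exponential time \cite{Reif1993}, and escape games are hard in three dimensions or with many players \cite{Abel2020}. Our reduction passes through Markov decision processes with a deadline. Haase and Kiefer \cite{Haase2015} prove PSPACE-hardness for acyclic processes with a budget. We borrow their idea of rewarding expenditure, so that an upper bound acts as an exact target. Exact finite-horizon problems are EXPTIME-complete \cite{Balaji2019}, but they compare numbers with exponentially many bits, and our geometric simulation is not that accurate. We obtain a usable gap from the interactive proofs of Goldwasser, Kalai and Rothblum \cite{GKR2015}.

In this paper, we consider one observer and one target in the plane, with a fixed speed ratio. There are three contributions. First, we prove that the optimal tracking time in a simple polygon is PSPACE-hard to compute for every rational ratio, and EXPTIME-hard when the observer is slower. Second, we show that the latter bound is tight for a decision problem with a visibility margin. Third, we show that for a slower observer, optimal sampled controllers of polynomial size do not always exist unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. The hard polygons have features of exponentially different sizes, so the binary encoding matters in all three results.

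Section \ref{sec:statement} defines the game and states the theorems. Section \ref{sec:simple} proves the lower bounds. Section \ref{sec:general} gives the upper bound and the consequence for pursuit fields. Section \ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:statement}

The environment $F$ is a compact connected polygonal region with rational vertices. Two points see each other if the segment joining them lies in $F$. The target, or {\it evader}, moves in $F$ with speed at most $1$. The observer, or {\it pursuer}, moves in $F$ with speed at most $v$, a fixed positive rational number. Their initial positions $e_0$ and $p_0$ are rational and see each other.

A {\it strategy} assigns a pursuer path to each evader path, in such a way that the former on $[0,t]$ depends only on the latter on $[0,t]$. The {\it optimal tracking time} $T^*$ is the supremum of the times $t$ for which some strategy maintains the line of sight (LOS) on $[0,t]$ against every evader path.

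Let $H(p,e)$ be the Euclidean distance in $\mathbb R^4$ from $(p,e)$ to the set of pairs that see each other. The evader is {\it $\varepsilon$-hidden} if $H(p,e)\ge\varepsilon$. An instance of $\Track$ consists of $F$, $p_0$, $e_0$ and positive rationals $D$ and $\varepsilon$, all in binary. We must decide which of the following holds, given that one does.
\begin{itemize}
\item[(P)] Some strategy maintains LOS on $[0,D]$.
\item[(E)] Against every strategy, the evader can become $\varepsilon$-hidden at some time in $[0,D]$.
\end{itemize}

\begin{theorem}
\label{thm:hard}
Fix a rational $v>0$. Let $L$ be a language in PSPACE or, if $v<1$, in EXPTIME. From a word $I$, one can compute in polynomial time a simple polygon $F$, positions $p_0,e_0$, an integer $T$ and a rational $\varepsilon>0$ such that:
\begin{enumerate}
\item If $I\in L$, then against every strategy the evader can become $\varepsilon$-hidden by time $T+\frac14$.
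\item If $I\notin L$, then some strategy maintains LOS on $[0,T+1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:upper}
For every rational $v>0$, $\Track$ can be solved in exponential time, also in polygons with holes.
\end{theorem}

Taking $D=T+\frac12$ and using the time hierarchy theorem gives the following.

\begin{corollary}
Computing $T^*$ to within $\frac14$ in simple polygons is PSPACE-hard for every rational $v>0$. For every rational $v\in(0,1)$, it is EXPTIME-hard and has no polynomial-time algorithm, and $\Track$ is EXPTIME-complete.
\end{corollary}

Scaling the polygon replaces $\frac14$ by any other constant.

\section{Target Tracking in a Simple Polygon}
\label{sec:simple}

In this section, we prove Theorem \ref{thm:hard}. The polygon is a large room with a directed graph, the {\it track}, laid out along its top wall. The pursuer starts far below the track. Small notches force it onto a prescribed line whenever the evader visits certain vertices. To meet these lines it must run at full speed along a folded copy of the track, and its lag behind schedule is passed from edge to edge.

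A detour costs the evader time but leaves the pursuer with a larger lag than the direct route would. At a fork without a notch, the pursuer can step sideways and trade its lag on one branch against its lag on the other. A weighted average of the two lags is conserved, so the fork acts like a random move. We first describe the resulting decision process, and then realize it geometrically.

\subsection{A Decision Process with a Deadline}

A {\it bay} with delay $d$ and shape $\omega$ is a translate of the trapezoid with vertices
\begin{equation}
\label{eqn:bay}
\tfrac d4\,\big[(0,0),\ (3,4),\ (\omega-3,4),\ (\omega,0)\big].
\end{equation}
Its edges are directed from left to right. The {\it detour} along the three upper edges is longer than the base by exactly $d$. We use only $\omega\in\{208,304/23\}$ and delays that are multiples of $184$, so all lengths are even integers.

A {\it choice} is a bay of shape $208$. A {\it toss} is a bay of shape $304/23$, the {\it lead-in}, followed by a bay of shape $208$, the {\it coin}. A {\it row} is a sequence of choices and tosses on a horizontal line, in which consecutive bays share a vertex.

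There are two kinds of track. An {\it open track} is a row on the $x$-axis, starting at the origin, followed by a horizontal {\it final edge} of length $4$. A {\it ring track} (Figure \ref{fig:track}) begins with the directed cycle
\begin{align*}
[b_1,\dots,b_5]=R\,\big[&(0,0),\ (5,12),\ (20,12),\\
&(21,12),\ (26,0)\big],
\end{align*}
where $R$ is a multiple of $184$. The cycle has length $68R$. A row stands on $b_2b_3$, starting at $b_2$ and ending at least $4$ before $b_3$. From $b_5$ the track also continues along the $x$-axis, with an {\it exit edge} of length $4$, a row of choices, and a final edge of length $4$.

\begin{figure}[thbp]
\centering
\begin{tikzpicture}[scale=0.092,font=\scriptsize]
\draw (0,0)--(5,12)--(21,12)--(26,0)--cycle;
\foreach \x in {5,9,13} \draw (\x,12)--++(0.9,1.2)--++(2.2,0)--++(0.9,-1.2);
\draw (26,0)--(44,0);
\foreach \x in {29,33,37} \draw (\x,0)--++(0.9,1.2)--++(2.2,0)--++(0.9,-1.2);
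\fill (20,12) circle (0.3); \fill (21,12) circle (0.3);
\node[below] at (0,0) {$b_1$}; \node[left] at (5,12) {$b_2$};
\node[below] at (19,12) {$b_3$}; \node[right] at (21,12) {$b_4$};
\node[below] at (26,0) {$b_5$}; \node[below] at (44,0) {$b_f$};
\begin{scope}[shift={(78,14)}]
\draw (0,0)--(-13,0)--(-13,-15)--(-12,-15)--(-24,-10)--cycle;
\node[above] at (0,0) {$z_1$}; \node[above] at (-13,0) {$z_2$};
\node[below left] at (-13,-15) {$z_3$};
\node[below right] at (-12,-15) {$z_4$};
\node[above] at (-24,-10) {$z_5$};
\end{scope}
\end{tikzpicture}
\caption{A ring track (bays not to scale), and the folded copy of its cycle that the pursuer follows.}
\label{fig:track}
\end{figure}

The {\it faces} of a track are its bays and the region bounded by the cycle. We denote the first vertex of the first row by $b_o$, and the end of the final edge by $b_f$. The {\it chance vertices} are $b_5$ and the vertex shared by the two bays of each toss. All other vertices except $b_f$ are {\it pinned}.

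A token leaves $b_o$ at time $0$ and moves at unit speed. At a pinned vertex, a planner selects the next edge. At a chance vertex, the incoming edge $a$ is followed by $a'$ with probability $\pi_{aa'}$, as follows. After the base of a lead-in, the token takes the base of the coin. After the detour of a lead-in, it takes either route through the coin with probability $\frac12$. At $b_5$, it exits with probability $1/N$. The planner wants the token to reach $b_f$ at exactly time $T$.

We first recall the standard encoding of a circuit by subset sums, in the form that we need.

\begin{proposition}
\label{prop:sum}
Let $\Pi$ be a predicate on $\{0,\dots,K\}^m$ given by a Boolean circuit. One can compute an integer $\beta$ with the following property. Given positive multiples $W_1,\dots,W_m$ of $184$ with $W_{j+1}\ge\beta W_j$, one can compute a multiple $B\ge W_m$ of $184$ and a list of positive multiples of $184$ such that $\Pi(n)$ holds if and only if $B-\sum_j n_jW_j$ is the sum of a sublist. Both computations take polynomial time.
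\end{proposition}
\begin{proof}
We express $\Pi(n)$ as the solvability of linear equations in variables $\xi\in\{0,1\}$. For $2^k>K$, the equations
\[
n_j+\textstyle\sum_{l<k}2^l\xi_{jl}=2^k-1,\qquad j=1,\dots,m,
\]
make the $\xi_{jl}$ the negated bits of $n_j$. A NAND gate with inputs $\xi,\xi'$ and output $\xi''$ is expressed by $\xi+\xi'+2\xi''+\xi'''=3$, where $\xi'''$ is a new variable. A last equation sets the output to $1$.

Let $\beta-2$ bound the absolute value of every possible residual. Extend the weights to the remaining equations by $W_{j+1}=\beta W_j$. The weighted sum of the residuals then vanishes only if all residuals do. Take $B$ to be the weighted sum of the right-hand sides, and list the resulting coefficients of the variables.
\end{proof}

We also use the following theorem of \cite{GKR2015}. {\it Every language in P has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$, whose verifier runs in polynomial time and logarithmic space.} The verifier reads its coins and the prover's messages as they arrive.

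Apply this to an exponentially padded version of a language $L\in\mathrm{EXPTIME}$. For a word $I$, the verifier's configurations are strings in $\{\pm1\}^J$, with $J$ polynomial in $|I|$. A circuit of polynomial size computes each configuration from the previous one, a public random bit and a bit from the prover. We let halting configurations repeat forever. If $I\in L$, some prover avoids rejection for all random bits. If $I\notin L$, every prover is rejected within $N_0=2^{\mathrm{poly}(|I|)}$ steps with probability at least $\frac12$.

\begin{proposition}
\label{prop:process}
Let $L$ be in PSPACE, respectively EXPTIME. From $I$, one can compute in polynomial time an open track, respectively a ring track, an even $T>0$ and an integer $N\ge2^{|I|}$ such that:
\begin{enumerate}
\item If $I\in L$, some policy reaches $b_f$ at time $T$ for all possible chance outcomes, provided in the ring case that the exit occurs in one of the first $N^2$ laps.
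\item If $I\notin L$, every policy arrives at a time other than $T$ with probability at least $1/(6N)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The {\it count} of a bay is the number of times that its detour has been taken.

{\it Open track.} Reduce $I$ to a quantified Boolean formula with $k$ variables. Use a toss for each universal variable and a choice for each existential one, in order. Let $\Pi$ say that every lead-in has count $1$ and that the other counts satisfy the quantifier-free part. Give these bays the delays $W_j$ of Proposition \ref{prop:sum}, and append one choice for each number in its list. Let $T$ be $B$ plus the length of the route without detours. The appended choices can be completed on time exactly when $\Pi$ holds. If the formula is true, the planner can always ensure this. If it is false, every policy fails with probability at least $2^{-k}$. Take $N=2^{k+|I|}$.

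{\it Ring track.} Let $N=\max(2N_0,2^{|I|})$. The row on the cycle has one toss followed by $4J$ choices. Pair the choices, and call the difference of the counts in a pair a {\it cell}. In one lap, the planner can change each cell by $-1$, $0$ or $1$. The cells form two registers $X_0,X_1$ of length $J$, indexed modulo $2$. A register is {\it full} if it lies in $\{\pm1\}^J$.

At the $k$th visit to $b_5$, let $\Pi$ be the following predicate of the counts and $k$.
\begin{itemize}
\item The lead-in has count $k$.
\item If $k=2j-1$, then $X_{j-1}$ is full. If $k=1$, it is the initial configuration.
\item If $k=2j$, then both registers are full, and $X_j$ is a non-rejecting successor of $X_{j-1}$. Here the random bit is the parity of the coin's count, and the prover's bit is arbitrary.
\end{itemize}
Apply Proposition \ref{prop:sum} with $K=N^2$ and with $k$ as the last variable. The weights of the counts are the delays of their bays. The weight of $k$ is $68R$, with $R$ large enough for the row to fit and for the weight condition to hold. The list gives the delays in the second row. Put $T=B-39R+|b_f-b_5|$. The $k$th visit to $b_5$ occurs at time $68Rk-39R$ plus the accumulated delays. Hence, for $k\le N^2$, an exit at that visit can be completed on time exactly when $\Pi$ holds.

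If $I\in L$, the planner writes the initial configuration in lap $1$. It clears $X_j$ in lap $2j-1$. In lap $2j$, after seeing the toss, it writes the next configuration of the honest prover's run. Then $\Pi$ always holds.

Let $I\notin L$, and run any policy with the exit suppressed. A register that is full at two consecutive visits cannot have changed between them. So until $\Pi$ first fails, the registers record a run of the verifier, in which each random bit is uniform given the past. With probability at least $\frac12$, therefore, $\Pi$ fails at some visit $k\le N$. Exits are independent of tosses, and the exit occurs at the first such visit with probability at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{3N}$.
\end{proof}

Next, we define the function that will measure the lag that the pursuer can afford. For an edge $a$, let $\ell_a$ be its length. Let $d_a$ be the delay of the bay if $a$ is a base, and $0$ otherwise. Call $\ell_a+d_a$ the {\it nominal length} of $a$. The two routes through a bay have the same nominal length. Thus the expected nominal length $A$ of the remaining route does not depend on the policy. At an even time $t$, possibly negative, put
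\[
\bar V=t+1+A,\qquad V=\bar V+\inf\Pr(\text{arrival time}\ne T),
\]
where the infimum is over policies. Write $V_a^-(t)$ for a token entering $a$, and $V_a^+(t)$ for a token reaching its head $b_j$. With $a'$ ranging over the edges that leave $b_j$, we have
\begin{align}
V_a^-(t)&=V_a^+(t+\ell_a)+d_a, \label{eqn:edge}\\
V_a^+(t)&=V_j(t):=\min_{a'}V_{a'}^-(t) &&\text{($b_j$ pinned)},\label{eqn:min}\\
V_a^+(t)&=\textstyle\sum_{a'}\pi_{aa'}V_{a'}^-(t) &&\text{($b_j$ chance)}.\label{eqn:avg}
\end{align}
We define $V_o$ by the same minimum. The function $\bar V$ satisfies these relations too, with all terms of the minimum equal. At $b_f$,
\begin{equation}
\label{eqn:end}
V_f(t)\le T+1\quad\text{for all even }t\le T.
\end{equation}

\subsection{Nominal Trajectory of the Pursuer}

By padding, we may assume that $|I|$ exceeds any given constant. Let $M\ge100$ be an integer with polynomially many bits that bounds $T$, $N$, $v$, $1/v$, the number of edges, and all coordinates and lengths of the track. In the ring case we assume $v<1$, and let $M$ also bound $1/(1-v)$.

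We write $\Ot(x)$ for a quantity of magnitude at most $M^Cx$, where $C$ is an absolute constant. Set
\[
\eta=M^{-5},\qquad Z=M^{C_0},\qquad \rho=Z^{-3}.
\]
The constants $C$ below do not depend on $C_0$, and we choose the integer $C_0$ much larger than all of them. We describe the pursuer by a point $q$, whose actual position is
\[
\Phi(q)=vq-(0,Z).
\]
Its speed limit is then $|\dot q|\le1$.

\vspace{0.1in}
\noindent\underline{\it Folding the track}

We assign a point $z_i$ to each vertex $b_i$ so that $z_j-z_i=\ell_au_a$, with $|u_a|=1$, for each edge $a=(i,j)$. A bay (\ref{eqn:bay}) on the $x$-axis is sent to a translate of
\begin{equation}
\label{eqn:fold}
\tfrac d4\,\big[(0,0),\ (g,h),\ (-g,\omega-h),\ (0,\omega)\big],
\end{equation}
where $h=3+16/\omega$ and $g=\sqrt{25-h^2}$. Lengths are preserved because $4g^2+(\omega-2h)^2=(\omega-6)^2$. All four directed edges point strictly upward. Moreover,
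\begin{equation}
\label{eqn:slopes}
\frac gh=\begin{cases}\sqrt{105}/8,&\omega=208,\\ \sqrt{105}/16,&\omega=304/23.\end{cases}
\end{equation}
The cycle is sent to
\begin{align*}
[z_1,\dots,z_5]=R\,\big[&(0,0),\ (-13,0),\ (-13,-15),\\
&(-12,-15),\ (-24,-10)\big].
\end{align*}
The bays on $b_2b_3$ are sent to translates of the negative of (\ref{eqn:fold}), with their bases on $z_2z_3$. The exit edge has direction $(-24,7)/25$, and the final edge has direction $(-1,0)$. For an open track, take $z_o=0$.

Only $b_1b_2$, $b_3b_4$ and the final edge have horizontal images. We call them {\it transverse}. Every other edge gets a {\it level} $\kappa_a$. It is $\frac{17}3(1-\frac1N)$ on $b_5b_1$, $\frac{17}{14N}$ on the exit edge and the row after it, and $1$ elsewhere. Its {\it weight} is $w_a=\kappa_a|u_a^y|$, where superscripts denote coordinates. The non-transverse edges at a pinned vertex $b_i$ have a common level $\kappa_i$. Their images all point upward or all point downward, and we give $b_i$ the sign $+$ or $-$ accordingly.

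\vspace{0.1in}
\noindent\underline{\it Tilting the transverse edges}

Let $\sigma_i=b_i^x-vz_i^x$. On the three transverse edges $(i,j)$, the difference $\sigma_j-\sigma_i$ equals
\begin{equation}
\label{eqn:sigma}
(5+13v)R,\qquad (1-v)R,\qquad 4(1+v),
\end{equation}
respectively. These numbers are positive. We keep $\sigma_i$ and the weights fixed during the following adjustment.

For $a=(1,2)$ and $a=(3,4)$, replace $u_a=\pm(1,0)$ by the unit vector along $\pm(1,-\theta_a/Z)$, and define the weight, by
\[
\theta_a=\frac{\kappa_i\sigma_i+\kappa_j\sigma_j}{\kappa_i+\kappa_j},\qquad
w_a=\frac{\kappa_i\kappa_j(\sigma_j-\sigma_i)}{(\kappa_i+\kappa_j)Z}.
\]
To do so, keep $z_2$ and $z_3$ fixed and move $z_1$ and $z_4$. Then move $z_5$ to restore its distances to $z_4$ and $z_1$. This is possible because these two edges are not parallel. Translate everything after the exit with $z_5$.

For the final edge $a=(i,f)$, rotate $z_f$ about $z_i$ to the nearby position where $u_f:=u_a$ is perpendicular to $b_f-\Phi(z_f)$. This position is a point of tangency from $b_f$ to a circle. Then $u_f=-(1,-\sigma_f/Z)+\Ot(Z^{-2})$. Set $w_f:=w_a=\kappa_i(\sigma_f-\sigma_i)/Z$.

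From now on, $z_i$ and $u_a$ denote the adjusted values. They have changed by $\Ot(1/Z)$, and all lengths are still exact. Every weight satisfies $w_a\le6$ and $1/w_a=\Ot(Z)$.

\vspace{0.1in}
\noindent\underline{\it Adding slack}

We shorten the pursuer's edge $a$ by about $\rho\delta_a$, where $\delta_a=w_a(d_a+\eta)$. For this purpose, choose vectors $S_i=\Ot(1)$ with
\begin{equation}
\label{eqn:S}
\ip{u_a}{S_i-S_j}=\delta_a,\qquad S_f=(T+1)w_fu_f
\end{equation}
for all edges $a=(i,j)$. To find them, delete the first upper vertex of each bay, and $b_1$ in the ring case. The remaining graph is a tree, on which we set $S_i-S_j=\delta_au_a$. Each deleted vertex has exactly two edges, whose images are not parallel, so its two equations determine its vector.

For a pinned vertex, let $l_i$ be the line through $b_i$ and $\Phi(z_i+\rho S_i)$. Let $l_f$ be the line through $b_f$ and $\Phi(z_f)$. The upward unit vector of each of these lines is
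\begin{equation}
\label{eqn:nu}
\nu_i=(\sigma_i/Z,1)+\Ot(Z^{-2}).
\end{equation}
At a pinned vertex, put $\tau_i=\pm\nu_i$ according to its sign. For an edge $(i,j)$, let $b(s)$ and $z(s)$ be the points at distance $s$ along $b_ib_j$ and $z_iz_j$.

\begin{proposition}
\label{prop:geometry}
The folded track has the following properties.
\begin{enumerate}
\item If $a$ is incident to a pinned vertex $b_i$, then
\[
\kappa_i\ip{u_a}{\tau_i}=w_a\big(1+\Ot(1/Z)\big).
\]
\item If $a$ enters a chance vertex, then
\[
u_a/w_a=\textstyle\sum_{a'}\pi'_{aa'}\,u_{a'}/w_{a'},
\]
where $\pi'_{aa'}=\pi_{aa'}(1+\Ot(1/Z))$.
\item For each face there are an interior point $c$, at distance at least $1$ from the lines of its sides, a point $c'$ and a number $Q\ge1$ such that
\[
|b(s)-c|^2-|z(s)-c'|^2=Q
\]
along every edge of the face. All of them are $\Ot(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) For a non-transverse edge, this follows from (\ref{eqn:nu}). The signs of $b_1,b_2,b_3,b_4$ are $+,-,-,+$. Hence, for both transverse edges of the cycle,
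\[
\ip{u_a}{\tau_i}=\frac{\theta_a-\sigma_i}Z,\qquad
\ip{u_a}{\tau_j}=\frac{\sigma_j-\theta_a}Z,
\]
up to $\Ot(Z^{-2})$. Multiplying by $\kappa_i$ and $\kappa_j$, respectively, gives $w_a$. For the final edge, $\ip{u_f}{\tau_i}=(\sigma_f-\sigma_i)/Z+\Ot(Z^{-2})$.

2) In a toss, the two bases have the same direction. After the detour, the identity holds with coefficients $\frac12,\frac12$ by (\ref{eqn:slopes}). At $b_5$, before the adjustment, it follows from the choice of levels and
\[
(-\tfrac{12}5,1)=\tfrac3{17}(\tfrac{12}5,1)+\tfrac{14}{17}(-\tfrac{24}7,1).
\]
The adjustment changes the coefficients by $\Ot(1/Z)$.

3) The left-hand side is affine in $s$, so it suffices to check the endpoints of each straight piece. For a bay, in the coordinates of (\ref{eqn:bay}) and (\ref{eqn:fold}), take
\[
c=\tfrac d4(\tfrac\omega2,2),\qquad c'=\tfrac d4(0,\tfrac\omega2),\qquad Q=d^2/4.
\]
For the cycle before the adjustment, take
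\[
c=R(\tfrac{371}{20},\tfrac{317}{40}),\qquad c'=-R(\tfrac{289}{20},\tfrac{271}{20}).
\]
All five vertices give $Q=14.503125R^2$. The equality of these five values is a system of four linear equations for $(c,c')$. Its rows are $2R$ times
\begin{align*}
&(5,12,13,0),&&(20,12,13,15),\\
&(21,12,12,15),&&(26,0,24,10),
\end{align*}
and these vectors have determinant $\pm7200$. So the adjusted system has a solution within $\Ot(1/Z)$ of this one.
\end{proof}

\subsection{The Environment}

Let $\varphi$ be the piecewise linear function whose graph is the upper boundary of the track, extended by $0$. Its slopes are at most $12/5$ in magnitude. Define the room
\[
F_0=\{(x,y):\ |x|\le Z,\ -3Z\le y\le\varphi(x)\}.
\]
For each pinned vertex, let $\Delta_i$ be the triangle with {\it apex} $b_i+Z^{-6}\nu_i$ and other vertices $b_i-2Z\nu_i\pm2Z^{-5}\nu_i^\perp$. Define $\Delta_f$ in the same way, but with the offsets $-2Z^{-5}u_f$ and $2u_f$ in place of $\pm2Z^{-5}\nu_f^\perp$. Round these vertices to rational points within $Z^{-14}$, and put
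\[
F=F_0\cup\textstyle\bigcup_i\Delta_i,\qquad \varepsilon=Z^{-14}.
\]
The long sides of $\Delta_i$ are nearly vertical, so each crosses the graph of $\varphi$ once. The {\it notch} $\Delta_i\setminus F_0$ lies within $2Z^{-6}$ of $b_i$. Hence the notches are disjoint, and $F$ is a simple polygon with rational vertices.

The evader starts at $e_0=b_o$. Put
\begin{gather*}
E_0=\frac1{6N},\qquad \lambda_0=\bar V_o(0)+E_0,\\
q_0=z_o+\rho S_o-\rho\lambda_0\kappa_o\tau_o,
\end{gather*}
and let $p_0$ be a rational point within $Z^{-14}$ of $\Phi(q_0)$. The construction needs only arithmetic and square roots to $O(\log Z)$ bits, so it takes polynomial time. Until time $T+1$, any pursuer stays within $\Ot(1)$ of $(0,-Z)$.

\begin{proposition}
\label{prop:see}
Let $p$ be within $\Ot(1)$ of $(0,-Z)$, and let $b_i$ be pinned.
\begin{enumerate}
\item $p$ sees all of $F_0$.
\item If $\mathrm{dist}(p,l_i)\le\frac12Z^{-5}$, then $p$ sees all of $\Delta_i$. If $-\frac12Z^{-5}\le\ip{u_f}{p-b_f}\le\frac12$, then $p$ sees all of $\Delta_f$.
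\item If $\mathrm{dist}(p,l_i)\ge2Z^{-5}$, then an evader at the apex of $\Delta_i$ is $\varepsilon$-hidden. The same holds for $\Delta_f$ if $\ip{u_f}{p-b_f}\le-2Z^{-5}$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) The part of $F_0$ with $y\le0$ is convex. A segment from $p$ to any other point of $F_0$ is steeper than every piece of $\varphi$, so it stays under the graph.

2) The point $p$ lies in the triangle, which is convex.

3) Move $p$ and the apex by at most $\varepsilon$ each. On the segment joining them, consider the point at height $\frac12Z^{-6}$ above $b_i$, measured along $\nu_i$. Its distance from $l_i$ is $\Ot(Z^{-7})$, so it lies above the graph of $\varphi$. This distance is also at least $0.9Z^{-12}$, whereas $\Delta_i$ extends at most $0.6Z^{-12}$ to that side. So the point is outside $F$.
\end{proof}

\subsection{Strategy of the Evader}

When the evader is at $b_i$ and the pursuer is at $\Phi(q)$, define the pursuer's {\it lag} on an incident edge $a$ by
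\[
\lambda_a=\frac{\ip{u_a}{z_i+\rho S_i-q}}{\rho w_a}.
\]
Its {\it excess} is $E=\lambda_a-\bar V$, where $\bar V$ is taken at that end of $a$ at the current time. The evader wins by keeping the excess positive.

\begin{proposition}
\label{prop:evader}
If $I\in L$, then against every strategy the evader can become $\varepsilon$-hidden by time $T+2Z^{-6}$. It does so by following the track at unit speed and then entering a notch.
\end{proposition}
\begin{proof}
At pinned vertices, the evader follows the policy of Proposition \ref{prop:process}. At chance vertices, it selects one of the possible outcomes after looking at the pursuer. During the first $N^2$ laps, every such route can be completed at time $T$. So $t\le T$ and $\bar V=\Ot(1)$. Initially $E=E_0+\Ot(1/Z)$. We follow $E$ through each kind of step.

{\it Edge.} During time $\ell_a$, the quantity $\ip{u_a}{q}$ grows by at most $\ell_a$. By (\ref{eqn:S}), the lag falls by at most $d_a+\eta$. By (\ref{eqn:edge}), $\bar V$ falls by $d_a$. So $E$ falls by at most $\eta$.

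{\it Pinned vertex.} If the pursuer is farther than $3Z^{-5}$ from $l_i$, the evader moves straight to the apex in time $2Z^{-6}$. It is then $\varepsilon$-hidden by Proposition \ref{prop:see}. Otherwise
\[
z_i+\rho S_i-q=\rho\lambda\kappa_i\tau_i+\Ot(Z^{-5})
\]
for some real $\lambda$. Since $1/(\rho w_a)=\Ot(Z^4)$, Proposition \ref{prop:geometry} shows that the lag on every incident edge is $\lambda(1+\Ot(1/Z))+\Ot(1/Z)$. So the outgoing excess is $E(1+\Ot(1/Z))+\Ot(1/Z)$.

{\it Chance vertex.} By Proposition \ref{prop:geometry} and (\ref{eqn:avg}), the outgoing excesses satisfy
\begin{equation}
\label{eqn:split}
E=\textstyle\sum_{a'}\pi'_{aa'}E_{a'}+\Ot(1/Z).
\end{equation}
In a toss, the evader takes the possible outcome with the largest excess.

As long as $E\ge E_0/4$, each step so far multiplies $E$ by at least $1-M^{-3}$. At $b_5$, the evader exits if the excess on the exit edge is at least $E/2$. Otherwise it stays on the cycle, where by (\ref{eqn:split}) the excess is at least
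\[
\frac{1-\frac1{2N}}{1-\frac1N}(1-M^{-3})E\ \ge\ \Big(1+\frac1{2N}\Big)(1-M^{-3})E.
\]

A lap has at most $2M$ steps, and so does the rest of the track. Therefore each completed lap multiplies $E$ by at least $1+\frac1{3N}$. The factor $\frac12$ occurs at most once, so by induction $E\ge E_0/4$ throughout.

If the evader declined the first $N^2$ exits, the excess would be at least $2^{N/3}E_0/4$. However, every lag is $\Ot(Z^4)$, while $\log Z$ is polynomial in $|I|$ and $N\ge2^{|I|}$. So the evader exits within $N^2$ laps, unless it has already won.

For either kind of track, the evader thus reaches $b_f$ at time $T$. There $\bar V=T+1$, so the lag is at least $T+1+E_0/4$. By (\ref{eqn:S}),
\[
\ip{u_f}{\Phi(q)-b_f}=v\ip{u_f}{q-z_f}\le-\tfrac14v\rho w_fE_0 .
\]
The right-hand side is less than $-3Z^{-5}$. The evader moves to the apex of $\Delta_f$ in time $2Z^{-6}$, and is $\varepsilon$-hidden there.
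\end{proof}

\subsection{Strategy of the Pursuer}

The pursuer must also answer an evader that waits, turns back, cuts across faces or leaves the track. Part 3 of Proposition \ref{prop:geometry} lets us extend the folding to the faces without increasing speeds, as in Kirszbraun's theorem \cite{Kirszbraun1934}. We perturb this extension by a lag that depends on time. The pursuer gives up part of that lag whenever the evader fails to move forward at full speed.

\begin{proposition}
\label{prop:pursuer}
If $I\notin L$, some strategy maintains LOS on $[0,T+1]$.
\end{proposition}
\begin{proof}
{\it Step 1: the permitted lag.} Extend each function $V$ to real times by
\[
V(2k+t)=(1-\chi(t))V(2k)+\chi(t)V(2k+2)
\]
for $0\le t\le2$. Here $\chi$ is a fixed smooth nondecreasing function that equals $0$ on $[0,1]$ and $1$ near $2$. Since all lengths are even, (\ref{eqn:edge}) and (\ref{eqn:avg}) remain true, and so does $V_j\le V_{a'}^-$ at pinned vertices. By (\ref{eqn:end}), $V_f(t)\le T+1$ for all $t\le T+1$. On $[-M,T+1+M]$, these functions and their derivatives are $\Ot(1)$.

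Define vectors $G_i(t)=V_i(t)\kappa_i\tau_i$ at pinned vertices, and $G_f(t)=V_f(t)w_fu_f$. At a chance vertex, define $G_i(t)$ by
\[
\ip{u_{a'}}{G_i(t)}=w_{a'}V_{a'}^-(t)
\]
for its two outgoing edges, whose images are not parallel. By Proposition \ref{prop:geometry}, every edge $a=(i,j)$ satisfies
\begin{align*}
\ip{u_a}{G_i}&\le w_a\big(V_a^-+\Ot(1/Z)\big),\\
\ip{u_a}{G_j}&=w_a\big(V_a^++\Ot(1/Z)\big).
\end{align*}
Fix this edge and drop the subscript $a$. For $0\le s\le\ell$ and $0\le t\le T+1$, put
\begin{align*}
S(s)&=(1-\tfrac s\ell)S_i+\tfrac s\ell S_j,\\
G(s,t)&=(1-\tfrac s\ell)G_i(t-s)+\tfrac s\ell G_j(t-s+\ell),
\end{align*}
and $\gamma=\ip uG$. Below, subscripts $s$ and $t$ denote partial derivatives. From (\ref{eqn:edge}) we obtain
\begin{equation}
\label{eqn:forward}
\gamma_s+\gamma_t\ge-\frac\delta\ell+\zeta,\qquad \zeta:=\frac{w\eta}{2\ell}.
\end{equation}

The values of $V$ that enter $\gamma$ are at least $1$. Indeed, at the tail the time is at least $-\ell$ and $A\ge\ell$, and at the head the time is nonnegative. Hence $\gamma\ge w/2$. Proposition \ref{prop:geometry} also gives $|\gamma_s|+|\gamma_t|=\Ot(w)$. So there is a number $\Lambda=\Ot(1)$ such that, on all edges,
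\begin{equation}
\label{eqn:Lambda}
|\gamma_s|+|\gamma_t|\le\Lambda\min(1,2\gamma).
\end{equation}

{\it Step 2: projecting the evader.} In the unit disc about each vertex with a notch, apply the radial map that sends radius $r$ to $\max(0,r-r_0)/(1-r_0)$, where $r_0=2Z^{-6}$. In this disc, $F_0$ is a cone. So the map sends $F$ into $F_0$, and each notch to its vertex. Then replace $x$ by the nearest value in $[0,b_f^x]$, and $y$ by $\max(y,0)$.

The resulting image $\bar e$ of the evader lies in a face, on the exit edge or on the final edge. Its speed $\vartheta$ is at most $1+O(\rho^2)$.

{\it Step 3: the strategy.} Cut each face into triangles by joining its point $c$ to its vertices. In the triangle over an edge, write
\[
\bar e=c+r\,(b(s)-c),\qquad \alpha=r\dot s,\qquad\beta=\dot r,
\]
where $0\le r\le1$. The pursuer follows
\begin{align}
q={}&c'+r\big(1-\rho\Lambda(1-r)\big)\big(z(s)-c'\big)\nonumber\\
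&+\rho r\big(S(s)-\mu G(s,t)\big), \label{eqn:strategy}\\
\dot\mu={}&-\Lambda(1-\alpha)_+\,\mu,\qquad \mu(0)=\lambda_0/V_o(0).\nonumber
\end{align}
On the exit and final edges, use $r=1$ and $\beta=0$. Where several of these pieces meet, compute $\alpha$ in the first one of a fixed order. At $c$, put $\alpha=0$.

By Proposition \ref{prop:process}, $V_o(0)\ge\lambda_0$. Thus $0<\mu\le1$ and $q(0)=q_0$. The formulas (\ref{eqn:strategy}) agree wherever two pieces meet, so $q$ is a Lipschitz function of time. It depends only on the evader's past. The actual position is $\Phi(q)$ plus the constant rounding error $p_0-\Phi(q_0)$.

{\it Step 4: visibility.} If the evader is in $F_0$, it is visible. If it is in the notch at $b_i$, then $\bar e=b_i$ and $q=z_i+\rho S_i-\rho\mu G_i(t)$. For a pinned vertex, this gives $\Phi(q)\in l_i$. At $b_f$, it gives
\[
q=z_f+\rho w_f\big(T+1-\mu V_f(t)\big)u_f,
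\]
where the coefficient of $u_f$ is nonnegative and $\Ot(\rho)$. In both cases, Proposition \ref{prop:see} shows that the evader is visible.

{\it Step 5: speed.} It remains to prove $|\dot q|\le1$ almost everywhere. At almost every time when $\bar e=c$, we have $\dot q=0$. At almost every other time, we may differentiate (\ref{eqn:strategy}) in any piece that contains $\bar e$.

We have $\dot{\bar e}=\alpha b_s+\beta(b(s)-c)$, where $b_s$ is the unit direction of the edge. Hence $\alpha,\beta=\Ot(1)$ and $|\alpha|=\vartheta+\Ot(|\beta|)$. Likewise $\dot q=X+\rho Y$, where
\[
X=\alpha u+\beta(z(s)-c'),\qquad Y=\Ot(1).
\]
Part 3 of Proposition \ref{prop:geometry} and its derivative in $s$ give
\begin{equation}
\label{eqn:X}
|X|^2=\vartheta^2-Q\beta^2.
\end{equation}
Since $\ip u{S_s}=-\delta/\ell$, we also have $\ip XY=\alpha\Psi(\alpha)+\Ot(|\beta|)$, with
\begin{align*}
\Psi(\alpha)={}&-\alpha\big(\Lambda(1-r)+\tfrac\delta\ell+\mu\gamma_s\big)\\
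&-r\mu\gamma_t+r\Lambda(1-\alpha)_+\,\mu\gamma.
\end{align*}

Consider the two cases of motion at full speed parallel to the edge. By (\ref{eqn:forward}), (\ref{eqn:Lambda}) and $\delta/\ell\ge\zeta$,
\begin{align*}
\Psi(1)&=-(1-r)(\Lambda-\mu\gamma_t)-\tfrac\delta\ell-\mu(\gamma_s+\gamma_t)\\
&\le-\tfrac\delta\ell+\mu(\tfrac\delta\ell-\zeta)\le-\zeta,\\
\Psi(-1)&\ge\tfrac\delta\ell+\mu\big(\Lambda(1-r+2r\gamma)-|\gamma_s|-|\gamma_t|\big)\ge\zeta.
\end{align*}
So $\alpha\Psi(\alpha)\le-\zeta$ at $\alpha=\pm1$. This function of $\alpha$ has Lipschitz constant $\Ot(1)$ on the relevant range. Therefore
\[
\ip XY\le-\zeta+\Ot(|\beta|+|1-\vartheta|).
\]
Combining this with (\ref{eqn:X}) and $Q\ge1$ yields
\begin{align*}
|\dot q|^2\le{}&\big[\vartheta^2+\Ot(\rho)|1-\vartheta|\big]+\big[\Ot(\rho)|\beta|-\beta^2\big]\\
&-2\rho\zeta+\Ot(\rho^2).
\end{align*}
The first bracket is at most $1+\Ot(\rho^2)$, and the second is at most $\Ot(\rho^2)$. Finally, $1/\zeta=\Ot(Z)$ while $\rho=Z^{-3}$. So the term $2\rho\zeta$ exceeds all the errors, and $|\dot q|\le1$.
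\end{proof}

Propositions \ref{prop:evader} and \ref{prop:pursuer} prove Theorem \ref{thm:hard}. The assumption $v<1$ was needed only for the second number in (\ref{eqn:sigma}), which does not occur in an open track.

\section{Target Tracking in General Environment}
\label{sec:general}

In this section, we show that exponential time is enough for $\Track$ in any polygonal environment. We then return to pursuit fields.

\subsection{An Exponential-Time Algorithm}

The following proof of Theorem \ref{thm:upper} is a routine discretization, similar to those in \cite{Reif1993,Abel2020}.

\begin{proof}
Divide $[0,D]$ into $k$ steps of duration $t_0$, with $(1+v)t_0\le\varepsilon/8$. Put $\delta=\varepsilon/(16k)$. Subdivide a triangulation of $F$ to obtain a grid that contains $p_0$ and $e_0$, and has a point within geodesic distance $\delta$ of every point of $F$.

In each round of a finite game, the evader and then the pursuer move to grid points $e_j$ and $p_j$. Using approximate geodesic distances, allow every evader move of length at most $t_0+2\delta$, and none longer than $t_0+3\delta$. Do the same for the pursuer, with $vt_0$ in place of $t_0$. The pursuer wins if $H(p_j,e_j)<\varepsilon/2$ for all $j\le k$. This condition is a first-order sentence over the reals with a bounded number of variables, so it can be tested in polynomial time \cite{Renegar1992}. Backward induction solves the game in exponential time.

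Suppose that (P) holds. In round $j$, move a virtual evader toward $e_j$ along a shortest path for time $t_0$. It ends within $3j\delta$ of $e_j$. Apply the tracking strategy to it, and round the response to the grid. These moves are allowed, and $H(p_j,e_j)\le(3k+1)\delta<\varepsilon/2$. So the pursuer wins the finite game.

Conversely, suppose that the pursuer wins the finite game. At time $jt_0$, round the real evader to a grid point $e_j$, and move toward the winning response $p_j$ for one step. The pursuer ends within $3j\delta$ of $p_j$. At all times,
\[
H<\varepsilon/2+(1+v)t_0+(3k+1)\delta<\varepsilon .
\]
So (E) does not hold.
\end{proof}

\subsection{Limits of Pursuit Fields}

A pursuit field \cite{Zou2016} steers the pursuer by a weighted sum of single-corner solutions. Theorem \ref{thm:hard} might seem to leave room for an optimal field that is expensive to design but compact once found. We show that this is unlikely.

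A {\it controller of size $m$} is a Boolean circuit with at most $m$ inputs and gates, executed every $2^{-k}$ time units for some $k\le m$. It reads its stored state and both positions, truncated to $k$ binary places. It outputs a new state and a velocity in binary, which is held until the next execution. The controller is {\it adequate} if, against every evader path on $[0,D]$, it respects the speed limit, stays in $F$, and never lets the evader become $\varepsilon$-hidden. This is weaker than maintaining LOS.

\begin{proposition}
Fix a rational $v\in(0,1)$. Suppose that every instance of $\Track$ in a simple polygon that satisfies (P) has an adequate controller of size polynomial in the length of the instance. Then $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\end{proposition}
\begin{proof}
Let $L\in\mathrm{EXPTIME}$, and apply Theorem \ref{thm:hard} to a word $I$, with $D=T+\frac12$. Consider the routes that follow the track at unit speed for time at most $T$ and then move straight to an apex in time $2Z^{-6}$. Such a route {\it defeats} a controller if the controller issues an inadmissible command or the evader ends $\varepsilon$-hidden.

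We can guess a route one edge at a time and simulate the controller exactly, since all times and positions have polynomially many bits. By Savitch's theorem, the existence of a defeating route can be decided in polynomial space. We can also enumerate all controllers of the assumed size in polynomial space.

If $I\notin L$, one of them is undefeated by hypothesis. If $I\in L$, turn each controller into a strategy by stopping it at its first inadmissible command. Proposition \ref{prop:evader} shows that it is defeated. Hence $L\in\mathrm{PSPACE}$.
\end{proof}

The controller may depend arbitrarily on the instance. The proposition therefore covers every sampled pursuit field that a circuit of polynomial size can evaluate, however its weights were tuned or learned.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we showed that optimal visibility-based tracking is intractable with one observer, one target and no holes in the environment. The optimal tracking time is PSPACE-hard to compute for every rational speed ratio. For a slower observer it is EXPTIME-hard, and the decision problem with a margin is EXPTIME-complete. The difficulty comes from the interaction of corners: the observer's need to cover two routes acts as a random move, and the time left before the deadline stores a computation.

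Several questions remain. When the observer is at least as fast as the target, our bounds leave a gap between PSPACE and EXPTIME. The reduction depends on a deadline, so it does not settle the complexity of tracking forever. It also does not rule out efficient approximation within a relative error, or efficient algorithms for environments whose features have comparable sizes.

\end{document}
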